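# Counting Extreme Supported Tours Under Four-Point Conditions

Claude

*Autonomous unpublished manuscript*

We consider the traveling salesman problem with profits on a symmetric metric with a depot and $n$ customers. Coene, Filippi, Spieksma, and Stevanato showed that on trees, and more generally under the two Kalmanson conditions, there are $O(n)$ extreme supported efficient points, and that they can be listed in polynomial time. We study how far this result extends. If either Kalmanson condition is dropped, the worst-case number of points becomes $n^{\Theta(\log n)}$. More generally, we treat all 18 matrix classes obtained by imposing a nontrivial partial order on the three ways of pairing four vertices. The worst-case number is $\Theta(n)$ for four classes, $n^{\Theta(\log n)}$ for ten, $2^{n^{1/2+o(1)}}$ for one, and $2^{n^{1-o(1)}}$ for three. For $n\ge5$, the four linear classes contain only Kalmanson matrices and star metrics with one distance increased. Our examples have positive integer data of polynomial length. Hence, in the other 14 classes, the extreme supported points cannot be listed in time polynomial in the input, whether or not $P=NP$.

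**Keywords:** multiobjective combinatorial optimization; traveling salesman problem with profits; Kalmanson conditions; four-point conditions; parametric complexity

## 1. INTRODUCTION

This article concerns the size of a trade-off curve. A salesman leaves a depot, visits customers of his choice, and returns. He pays for the distance traveled and earns a profit at each customer. Every exchange rate between profit and cost determines a best tour. The cost-profit pairs that are uniquely best for some rate are the extreme supported efficient points. They are the usual starting point of two-phase methods (see Filippi and Stevanato [11]), and the method of Eisner and Severance [10] finds them with a constant number of single-objective optimizations per point. It therefore matters how many there are.

Coene et al. [7] prove that there are $O(n)$ such points on a tree. They extend this bound to Kalmanson matrices, which gives an $O(n^3)$ algorithm. The Kalmanson conditions are two inequalities among the three ways of pairing four vertices. Other inequalities of this kind define the Demidenko, Supnick, and Van der Veen matrices, on which the ordinary TSP is also easy [4]. Deĭneko et al. [8] classify all such four-point conditions according to whether the TSP is polynomial or NP-hard. One might expect the result of [7] to extend to the other polynomial classes. We show that, apart from one degenerate class, it does not extend beyond Kalmanson matrices.

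The closest earlier bounds come from parametric programming. For shortest paths with linearly varying arc lengths, Gusfield [16] bounds the number of breakpoints by $n^{O(\log n)}$. Carstensen [5] gives a matching example, which was simplified by Mulmuley and Shah [22] and made planar by Gajjar and Radhakrishnan [13]. Carstensen [6] also gives 0-1 programs with $n$ variables and $2^{\Omega(\sqrt n)}$ breakpoints, and Hrubeš and Yehudayoff [19] relate such counts to monotone formulas. In these examples one is free to choose the graph or the constraints. In our problem every edge is present, every quadruple of vertices is constrained, and the parameter multiplies only positive vertex profits. We know of no earlier superpolynomial bound in this setting. Our results are:

- examples with $n^{\Omega(\log n)}$ extreme supported points that satisfy either one of the Kalmanson conditions, including examples with costs $c_{ij}=(y_i-y_j)^2+a_i+a_j$;
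- the tight order $n^{\Theta(\log n)}$ for ten four-point classes, among them the Demidenko, Supnick, and Van der Veen classes;
- examples with $2^{\Omega(\sqrt n)}$ or $2^{\Omega(n/\log n)}$ points for four further classes, with exponents that are tight up to polylogarithmic factors;
- a linear bound for the one remaining class not covered by [7].

Section 2 gives the definitions and states the classification. Sections 3 and 4 construct the examples, Section 5 proves the upper bounds, and Section 6 concludes.

## 2. PROBLEM DEFINITION

Let $V=\{0,1,\dots,n\}$, where $0$ is the depot. An *instance* consists of symmetric positive integer costs $c_{ij}$, $i\ne j$, satisfying the triangle inequality, and of positive integer profits $p_1,\dots,p_n$. We put $p_0=0$. A *tour* is a simple cycle through $0$. We allow the tour $0,i,0$ of cost $2c_{0i}$ and the trivial tour of cost $0$. We write $c(\tau)$ for the cost of a tour $\tau$ and $p(\tau)$ for the sum of the profits of its vertices, and likewise for other vertex weights.

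The extreme supported efficient points, *extreme points* for short, correspond one-to-one to the linear pieces of the concave function

$$\mu\mapsto\min_\tau\,\bigl(c(\tau)-\mu\,p(\tau)\bigr),\qquad \mu>0. \tag{1}$$

For $0\le i<j<k<l\le n$, put

$$A=c_{ij}+c_{kl},\qquad B=c_{ik}+c_{jl},\qquad C=c_{il}+c_{jk}.$$

We say that the edges $ik$ and $jl$ *cross*, and that $il$ and $jk$ are *nested*. A *four-point class* consists of the matrices in which every quadruple respects a given nontrivial partial order on $A,B,C$. There are 18 such classes: six single inequalities, six chains, three classes such as "$A$ min" (meaning $A\le B$ and $A\le C$), and three such as "$A$ max". The Kalmanson class is $B$ max. The Demidenko, Van der Veen, and Supnick classes are $A\le B$, $A\le C$, and $A\le B\le C$, respectively.

For a given class, let $N(n)$ be the largest number of extreme points of an instance with at most $n$ customers.

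**Theorem 1.** *The following bounds hold.*

*(a) $N(n)=\Theta(n)$ for $B$ max, $A\le C\le B$, $C\le A\le B$, and $B\le A\le C$.*

*(b) $N(n)=n^{\Theta(\log n)}$ for $A\le B\le C$, $C\le B\le A$, $B\le C\le A$, $A$ min, $B$ min, $C$ min, $C$ max, $A\le B$, $A\le C$, and $C\le B$.*

*(c) $2^{\Omega(\sqrt n)}\le N(n)\le 2^{O(\sqrt n\log^2 n)}$ for $B\le C$.*

*(d) $2^{\Omega(n/\log n)}\le N(n)\le 2^n$ for $A$ max, $B\le A$, and $C\le A$.*

*The lower bounds hold for instances of encoding length polynomial in $n$.*

Adding *potentials*, that is, replacing $c_{ij}$ by $c_{ij}+a_i+a_j$, does not change the differences between $A$, $B$, and $C$. This allows us to ignore signs and the triangle inequality in our constructions. We may also declare vertices mandatory.

**Lemma 1.** *Let $c$ be a symmetric rational matrix in a four-point class. Let $M\subseteq V$ contain $0$ and at least one other vertex, and let $\beta_i\ge0$ be rational weights with $\beta_0=0$. Suppose that*

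$$\varphi(\lambda)=\min\{c(\tau)-\lambda\beta(\tau):\tau\text{ visits all of }M\}$$

*has $N$ pieces on $\mathbb R$. Then some instance on $V$ in the same class has at least $N$ extreme points. Its encoding length is polynomial in that of $(c,\beta)$.*

**Proof.** Scale $c$ and $\beta$ to integers. The breakpoints of $\varphi$ are ratios of integers of polynomial length. We can therefore choose rationals $\lambda_1,\dots,\lambda_N$ of polynomial length, one in the interior of each piece. All optimal tours at $\lambda_s$ have the same integer weight $\beta(\tau)=b_s$, and the $b_s$ are distinct. Every other tour through $M$ is worse by at least the reciprocal of the denominator of $\lambda_s$.

Put $\beta'_0=0$ and $\beta'_i=\beta_i+\varepsilon$ for $i\neq0$. For small $\varepsilon>0$, every tour through $M$ that is optimal for $(c,\beta')$ at $\lambda_s$ is also optimal for $(c,\beta)$, and has $b_s\le\beta'(\tau)<b_s+1$.

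Obtain $c'$ from $c$ by adding the potentials $a_0=K$ and $a_i=K\beta'_i/2$ for $i\ne0$. For large $K$, the costs $c'$ are positive and satisfy the triangle inequality, and $\mu_s=K+\lambda_s\ge1$ for all $s$. Let $p_i=\beta'_i+K'$ for $i\in M\setminus\{0\}$, and $p_i=\beta'_i$ otherwise. For large $K'$, every minimizer of $c'-\mu_sp$ visits all of $M$. On such tours,

$$c'(\tau)-\mu_sp(\tau)=c(\tau)-\lambda_s\beta'(\tau)+2K-\mu_sK'(|M|-1).$$

Thus extreme points that are optimal at different $\mu_s$ have different profits. The numbers $\varepsilon$, $K$, $K'$ need only polynomially many bits. Clearing denominators completes the proof. ∎

In Sections 3 and 4, a "large" constant only has to exceed a bound of polynomial length in the data already chosen. All examples therefore have polynomial encoding length.

## 3. SUPERPOLYNOMIAL EXAMPLES

### 3.1. A Chain of Quadratic Terms

As in [5, 13, 22], we let a path read the digits of the parameter. We need a version in which adjacent variables interact only through their squared difference, and we give it in closed form.

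**Lemma 2.** *Let $h\ge1$ and $L=2^h$. For $1\le t<L$ there are a set $X_t$ of $L^2+1$ nonnegative rationals and rational functions $\alpha_t,\beta_t$ on $X_t$, with $\beta_t\ge0$, for which the following holds. Put $x_0=x_L=0$ and*

$$F(x,\lambda)=\sum_{t=1}^{L}(x_t-x_{t-1})^2+\sum_{t=1}^{L-1}\bigl(\alpha_t(x_t)-\lambda\beta_t(x_t)\bigr). \tag{2}$$

*Then the minimum of $F$ over $x\in X_1\times\dots\times X_{L-1}$ has at least $L^h$ pieces on $-1<\lambda<(2L)^h$. All numbers have length polynomial in $L$.*

**Proof.** Take variables $z_1,\dots,z_{L-1}\in\{0,\dots,L^2\}$, and put $z_0=0$ and $d_t=z_t-z_{t-1}$. The *level* $\nu(t)$ is the exponent of the largest power of $2$ dividing $t$. Let $\omega_i=(2L)^{h-1-i}$ for $0\le i<h$. For $1\le t<L$ and $m=\nu(t)$, define

$$Q_t=\omega_md_t^2-2\lambda d_t+2\sum_{i<m}\omega_i\bigl(z_{t+2^i}d_{t+2^i}-z_{t-2^i}d_{t-2^i}\bigr).$$

For $r=(r_0,\dots,r_{h-1})\in\{0,\dots,L-1\}^h$, let $\lambda(r)=\sum_i\omega_ir_i$. Let $z(r)$ be the vector with $d_t=r_{\nu(t)}$ for all $t$. These $L^h$ vectors are feasible and distinct.

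**Claim 1.** *Let $\lambda=\lambda(r)$, and suppose that $d_s=r_{\nu(s)}$ whenever $\nu(s)<m$. If $\nu(t)=m$, then $Q_t$ depends only on $d_t$ and $r$, and its unique integer minimizer is $d_t=r_m$.*

Indeed, for $i<m$ the indices $t\pm2^i$ have level $i$. The $i$th bracket in $Q_t$ therefore equals $r_i(z_{t+2^i}-z_{t-2^i})$. Every $s$ with $0<|s-t|\le2^i$ has level below $m$, so this is $r_id_t$ plus a term depending only on $r$. Up to such a term,

$$Q_t=\omega_md_t^2-2d_t\sum_{i\ge m}\omega_ir_i .$$

The real minimizer is $r_m+\sum_{i>m}r_i(2L)^{m-i}$, which lies in $[r_m,r_m+\tfrac12)$. This proves the claim.

Let $U\ge1$ bound $\sum_t|Q_t|$ for all $z$ and all $\lambda(r)$. Take an integer $K>2U$, and put

$$F=\sum_tK^{h-1-\nu(t)}Q_t .$$

Fix $\lambda=\lambda(r)$ and $z\ne z(r)$, and let $m$ be the lowest level containing some $t$ with $d_t\ne r_m$. Compare $z$ with $z(r)$. By Claim 1, the levels below $m$ contribute equally. Level $m$ contributes at least $K^{h-1-m}$ more, since the $Q_t$ are integers. The higher levels recover at most $2UK^{h-2-m}$. Hence $z(r)$ is the unique minimizer at $\lambda(r)$, and there are at least $L^h$ pieces.

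It remains to bring $F$ into the form (2). It is a sum of one-variable terms, affine in $\lambda$, and of products $J_tz_{t-1}z_t$ for $2\le t<L$. If $\nu(t)=m$, then $Q_t$ contributes $-2\omega_mK^{h-1-m}$ to $J_t$. The only other contributions come from $Q_{t\pm2^m}$, and each is smaller in absolute value by a factor of at least $K$. Thus $J_t<0$.

Define positive numbers $s_t$ by $s_1=1$ and $s_{t-1}s_t=-J_t/2$, and substitute $x_t=s_tz_t$. The products become $-2x_{t-1}x_t$, which are exactly the mixed terms of (2). Finally, adding constants to the $\beta_t$ makes them nonnegative without changing any minimizer. ∎

### 3.2. From the Chain to Tours

**Theorem 2.** *For each of the classes $A\le B\le C$, $C\le B\le A$, and $B\le C\le A$, we have $N(n)\ge n^{(1/9-o(1))\log_2n}$.*

**Proof.** Take the data of Lemma 2, let $R$ bound all elements of the sets $X_t$, and let $D$ be large. For $1\le t<L$ and $x\in X_t$, layer $t$ receives two vertices $v$ with

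$$y_v=tD+x,\qquad \alpha_v=\alpha_t(x),\qquad \beta_v=\beta_t(x).$$

Layer $0$ consists of the depot, with $y=0$. Layer $L$ consists of one vertex with $y=Y:=LD$. These two vertices have $\alpha=\beta=0$ and form the set $M$. There are fewer than $2L^3$ customers.

CASE $A\le B\le C$. Number the vertices by nondecreasing $y$, and put

$$c_{uv}=(y_u-y_v)^2+D^2+\tfrac12(\alpha_u+\alpha_v). \tag{3}$$

Then $B-A=2(y_l-y_i)(y_k-y_j)\ge0$ and $C-B=2(y_j-y_i)(y_l-y_k)\ge0$.

With $\Delta=|y_u-y_v|$, the first two terms of (3) add up to $2D\Delta+(\Delta-D)^2$. Call a tour *regular* if it consists of two paths between the vertices of $M$, each passing through the layers once and in order. A regular tour has $\sum\Delta=2LD$. If its paths select $x$ and $x'$, then

$$c(\tau)-\lambda\beta(\tau)=4LD^2+F(x,\lambda)+F(x',\lambda).$$

Because the vertices were doubled, every pair $x,x'$ occurs, including $x=x'$.

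Now consider an irregular tour through $M$. It has $\sum\Delta\ge2LD$. If one of its edges does not join consecutive layers, then $(\Delta-D)^2\ge(D-R)^2\ge D^2/4$ for that edge. Otherwise it has more than $2L$ edges, and $\sum\Delta\ge(2L+1)(D-R)\ge2LD+D/2$. In both cases its value is at least

$$4LD^2+D^2/4+\alpha(\tau)-\lambda\beta(\tau).$$

Neither $\alpha$, $\beta$, nor $F$ depends on $D$. For large $D$, only regular tours are therefore optimal on the interval of Lemma 2. On that interval $\varphi(\lambda)=4LD^2+2\min_xF(x,\lambda)$, which has at least $L^h$ pieces.

Call a vertex even or odd according to its layer. Every edge of a regular tour joins an even and an odd vertex. We may thus replace $(y_u-y_v)^2$ in (3) by any $e_{uv}$ that equals it for opposite parities and is at least as large for equal parities. We may also renumber the customers. Neither change affects $\varphi$ on the interval considered.

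CASE $C\le B\le A$. Let $w_v=y_v-Y$ for even $v$ and $w_v=Y-y_v$ for odd $v$. Number the vertices by nondecreasing $w$, so that the depot comes first. The choice $e_{uv}=(w_u+w_v)^2$ is allowed. It differs from $-(w_u-w_v)^2$ by potentials, so the inequalities of the first case are reversed.

CASE $B\le C\le A$. Number the even vertices first and the odd vertices next, each group by nondecreasing $y$. For $i<j$ in the same group, put

$$e_{ij}=\begin{cases}K+Y^2\,(i-(n+1)j)&\text{in the even group,}\\ K+Y^2\,((n+1)i-j)&\text{in the odd group,}\end{cases}$$

with $K$ so large that these entries are at least $Y^2$. Entries between the groups lie in $[0,Y^2]$. Consider $i<j<k<l$.

- If all four lie in one group, then $B=C$ and $A-B=(n+2)Y^2(k-j)>0$.
- If only $l$ is in the odd group, then $e_{ik}+Y^2\le e_{jk}$ and $e_{jk}+Y^2\le e_{ij}$. Hence $B\le C\le A$.
- If only $i$ is in the even group, then $e_{jl}+Y^2\le e_{jk}$ and $e_{jk}+Y^2\le e_{kl}$. Again $B\le C\le A$.
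- If each group contains two of them, then $C-B=2(y_j-y_i)(y_l-y_k)\ge0$ and $e_{il}+e_{jk}\le2Y^2\le e_{ij}+e_{kl}$.

In all three cases, Lemma 1 gives $2^{h^2}$ extreme points with fewer than $2^{3h+1}$ customers. ∎

The first class keeps the Kalmanson condition $A\le B$, and the second keeps $C\le B$. Thus neither condition can be removed from the polynomial-time result of [7].

## 4. EXPONENTIAL EXAMPLES

Here we use the familiar device of placing solutions on a parabola (see, for instance, [19]). The function

$$\psi_m(\lambda)=\min\{X^2-\lambda X: X=0,1,\dots,2^m-1\}$$

has $2^m$ pieces on $-1<\lambda<2^{m+1}$, since $X$ is the unique minimizer at $\lambda=2X$. Throughout this section $\lambda$ lies in this interval. We first realize $\psi_m$ by cycles in a sparse graph, and then extend the graph to a matrix of the required class.

### 4.1. From Circuits to Cycles

Consider a circuit of NOR and NOT gates with inputs $x_0,\dots,x_{m-1}$, and let $X=\sum_i2^ix_i$. Its *signals* are its inputs and gate outputs. Give $x_i$ the weight $\beta=2^i$ and all other signals the weight $\beta=0$. We call it a *squaring circuit* if its signals also carry integer weights $\alpha$ of $O(m)$ bits such that, for every input, the true signals have total $\alpha$-weight $X^2$.

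**Independent sets.** Form a graph $H$ with a vertex for each signal. For a gate $z=\mathrm{NOT}(x)$, add the edge $xz$ and mark it as a clique. For a gate $z=\mathrm{NOR}(x,y)$, add two vertices $a,b$ of weight zero, the marked triangles $xaz$ and $ybz$, and the edge $ab$.

Suppose an independent set meets both triangles. If it contains $x$ or $y$, it omits $z$. Otherwise it contains $z$, since it cannot contain both $a$ and $b$. Each choice of $x$ and $y$ extends in exactly one way. Hence the independent sets meeting all marked cliques correspond to the computations of the circuit.

Subtract a large constant from $\alpha_v$ once for each marked clique containing $v$. An independent set meets a clique at most once, so every optimal one now meets all marked cliques. The minimum of $\alpha-\lambda\beta$ over independent sets is then $\psi_m(\lambda)$ plus a constant.

**Cycles.** Start with a cycle of at least three mandatory vertices, the *backbone*. Replace some pairwise disjoint edges of it by *bundles* of parallel edges, called *lanes*. A cycle through all backbone vertices chooses one lane in each bundle.

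We *link* two lanes by the standard exclusive-or gadget, which goes back to Garey et al. [14]. Insert a path $u_1u_2u_3u_4$ into the first lane and a path $v_1v_2v_3v_4$ into the second. Add mandatory vertices $w_1,\dots,w_4$, with $w_i$ adjacent only to $u_i$ and $v_i$.

A cycle through all mandatory vertices contains every path $u_iw_iv_i$. In the first lane it therefore uses either $u_1u_2$ and $u_3u_4$, or $u_2u_3$ and the two outer edges. The same holds in the second lane. Equal choices in the two lanes would close a 6-cycle. Different choices give one path through all 12 vertices, entering and leaving along the same lane. A link thus imposes exactly the constraint that one, and only one, of the two lanes is used. A lane may carry several links in succession.

For each vertex $v$ of $H$, create a bundle with two lanes, $\mathrm{in}(v)$ and $\mathrm{out}(v)$. Place on $\mathrm{in}(v)$ an optional vertex with weights $\alpha_v,\beta_v$. All other vertices have weight zero. For each edge $uv$ of $H$, create any number $r\ge1$ of bundles with a left, a middle, and a right lane. Link $\mathrm{out}(u)$ to the first left lane, each right lane to the next left lane, and the last right lane to $\mathrm{out}(v)$.

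If $\mathrm{in}(u)$ is used, then all the left lanes are forced, and so is $\mathrm{out}(v)$. Symmetrically, $\mathrm{in}(v)$ forces all the right lanes and $\mathrm{out}(u)$. If both out-lanes are used, we may take the middle lane in the first bundle and the left lane in the others. Thus the sets $\{v:\mathrm{in}(v)\text{ is used}\}$ are precisely the independent sets of $H$.

Call the resulting graph $G$ and its set of mandatory vertices $M$. Subdividing edges by optional vertices of weight zero does not affect the argument.

**Lemma 3.** *Let a subdivision of $G$ be numbered $0,\dots,n$, with $0$ on a backbone edge outside the bundles or at an end of such an edge. Suppose that a four-point class contains a matrix $c^0$ of nonnegative integers, polynomially bounded in $n$, that vanishes exactly on the edges of this subdivision. Then $N(n)\ge2^m$ for that class.*

**Proof.** Every cycle through $M$ visits $0$, so we may add $0$ to $M$. Put $c_{ij}=Kc^0_{ij}+(\alpha_i+\alpha_j)/2$ with $K$ large. Optimal tours through $M$ use only edges of the graph. By the discussion above, $\varphi$ equals $\psi_m$ plus a constant on our interval. Now apply Lemma 1. ∎

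### 4.2. The Class $A$ max

**Theorem 3.** *For the class $A$ max, $N(n)\ge2^{\Omega(n/\log n)}$.*

**Proof.** Two $m$-bit integers can be multiplied by a Boolean circuit with $O(m\log m)$ gates (Harvey and van der Hoeven [17]). Giving the $j$th output bit of $X\cdot X$ the weight $\alpha=2^j$ yields a squaring circuit. With $r=1$ for all edges of $H$, the graph $G$ has $O(m\log m)$ vertices and edges.

Subdivide every edge once. Number the old vertices $0,\dots,s$, starting with a backbone vertex, and the new ones $s+1,\dots,n$. Let $y_i=i-s-\frac12$. Put $e_{ij}=1$ if $i$ and $j$ are nonadjacent and in different groups, and $e_{ij}=0$ otherwise. Define

$$c^0_{ij}=2|y_i|+2|y_j|-2|i-j|+e_{ij}.$$

Between the groups this equals $e_{ij}$, and within a group it equals $4\min(|y_i|,|y_j|)\ge2$. So $c^0$ vanishes exactly on the edges. The term $-2|i-j|$ contributes $4(k-j)\ge4$ to both $A-B$ and $A-C$, while $e$ contributes at least $-2$. Lemma 3 applies. ∎

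### 4.3. The Class $B\le C$

The ordinary TSP is NP-hard in this class [9]. For our purpose we need to know which graphs can be represented, and at what size.

**Lemma 4.** *If a graph on $0,\dots,n$ has no two nested edges, then some matrix with $B\le C$ and entries in $\{0,\dots,n^2\}$ vanishes exactly on its edges.*

**Proof.** Fix a nonedge $ab$ with $a<b$. Consider the following four indicator functions of a pair $u<v$:

$$[u\le a][v\ge b],\qquad[u\ge a][v\le b],\qquad[u=a],\qquad[v=b].$$

Each equals $1$ on $ab$. Each has the form $f(u)g(v)$ and satisfies $C-B=(f(i)-f(j))(g(l)-g(k))\ge0$.

One of the four vanishes on all edges. To see this, suppose that the first is positive on an edge $u_1v_1$ and the second on an edge $u_2v_2$. These edges are not nested, so $u_1=u_2=a$ or $v_1=v_2=b$. In the former case $v_2<b<v_1$. An edge $ub$ with $u<b$ would then be nested with $av_2$ if $u<a$, and with $av_1$ if $u>a$. So the fourth function vanishes on all edges. In the latter case the third does, by symmetry.

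Choose such a function for every nonedge, and add them. ∎

**Theorem 4.** *For the class $B\le C$, $N(n)\ge2^{\Omega(\sqrt n)}$.*

**Proof.** Call a family of polygonal plane drawings *tiled* if the $m$th drawing lies in an $O(m)\times O(m)$ array of unit squares, and only finitely many different pictures occur in the squares, over all $m$. We construct a tiled drawing of $G$.

Take an $m\times m$ array. The input $x_i$ lies in square $(i,i)$ and is passed along row $i$ and column $i$. In square $(i,j)$, $i\ne j$, compute $x_i\wedge x_j$, and let the two signals pass each other by a planar crossover circuit of constant size [21]. Give this conjunction the weight $\alpha=2^{i+j}$, and give the input $x_i$ the weight $\alpha=4^i$. The result is a planar squaring circuit. Using double negation, we let each signal pass between neighboring squares through a NOT gate on their common side.

The gadget of a NOR gate is the path $x,a,b,y$ together with a vertex $z$ adjacent to all four. It is outerplanar, so it can be drawn in place of the gate. Contracting each wire to a point gives a tiled drawing of $H$.

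Next draw a simple closed curve that snakes through the squares row by row and returns outside the array, passing below it. In each square it follows a fixed polygonal arc that crosses every edge of $H$ present there, and that touches every vertex with all its edges on one side. Such an arc is obtained by joining disjoint short pieces, one for each edge and each vertex. Additional crossings with edges are harmless.

Use this curve as the backbone. Put a two-lane bundle at each touched vertex, with the out-lane facing its edges. Put a three-lane bundle at each crossing. Draw the links as thin ladders along the pieces into which the curve cuts the edges of $H$. This is a tiled drawing of $G$.

Bend horizontal segments slightly, so that none remain. Draw a horizontal line through every vertex and every bend, and subdivide the edges wherever they meet these lines. There are $O(1)$ lines per row of squares, so the subdivision has $O(m^2)$ vertices. Each of its edges joins consecutive lines.

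Number the vertices line by line from the bottom, and from left to right within a line. Vertex $0$ lies on the return part of the backbone. Two nested edges would join the same two lines in opposite left-to-right orders, and so would intersect (compare Heath and Rosenberg [18]). Hence Lemmas 4 and 3 give $2^m$ extreme points with $n=O(m^2)$. ∎

## 5. UPPER BOUNDS

### 5.1. Counting the Pieces of a Dynamic Program

Given a tour, call $U\subseteq V$ *$q$-simple* if it is a union of at most $q$ intervals and at most $q$ tour edges have exactly one end in $U$. The tour is *$q$-decomposable* if $V$ can be split recursively into two nonempty parts, down to singletons, so that all sets that occur are $q$-simple.

The next proof combines Gusfield's halving argument [16] with the depth reduction of Valiant et al. [23]; see also [19]. We use the fact that the sum or the minimum of concave piecewise linear functions has at most as many pieces as these functions have in total.

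**Lemma 5.** *If every vertex set containing $0$ has a cheapest tour that is $q$-decomposable, then there are at most $n^{O(q\log n)}$ extreme points.*

**Proof.** Ignore the trivial tour. Orient the tours, and give arc $(i,j)$ the weight $c_{ij}-\mu p_i$. The *trace* of a tour on $U$ is the set of its arcs with tail in $U$. If the tour lies in $U$, the trace has *type* "closed". Otherwise the trace consists of disjoint paths, each ending at its only vertex outside $U$, and its type is the set of their (first, last) pairs. Replacing the trace of a tour on $U$ by another trace of the same type again gives a tour.

A *state* $X$ consists of a union $U_X$ of at most $q$ intervals and a type with at most $q$ pairs. There are $\sigma=n^{O(q)}$ states. A triple $X\to(Y,Z)$ is a *rule* if $U_Y,U_Z$ partition $U_X$ and some tour has all three states. By two replacements, the union of any traces with states $Y$ and $Z$ is then a trace with state $X$.

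A *derivation* is a binary tree of states that follows the rules and has singleton sets at its leaves. Each leaf specifies at most one arc, and the weight of the derivation is the total weight of these arcs. Every derivation with root $(V,\text{closed})$ yields a tour of the same weight, and every $q$-decomposable tour arises in this way.

Let $f_X(\mu)$ be the minimum weight of a derivation with root $X$. Define $g_{X,Y}(\mu)$ likewise, except that one leaf has state $Y$, is left unexpanded, and has weight zero. The *sizes* of these functions are $|U_X|$ and $|U_X\setminus U_Y|$. Let $P(s)$ be the largest number of pieces of a finite function of size at most $s$. Then $P(1)\le\sigma$.

Let $s\ge2$, and let $f_X$ have size in $(s/2,s]$. In any derivation, take a lowest node $W$ with $|U_W|>s/2$. This shows that $f_X$ is the minimum, over at most $\sigma^3$ rules $W\to(W_1,W_2)$, of sums

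$$g_{X,W}+f_{W_1}+f_{W_2}$$

whose terms have size at most $s/2$. Hence $f_X$ has at most $3\sigma^3P(s/2)$ pieces.

Now let $g_{X,Y}$ have size in $(s/2,s]$. On the path from the root to the unexpanded leaf, take the last node $W$ with $|U_X\setminus U_W|\le s/2$. Let $W_1$ be the next node on the path and $W_2$ its sibling. Then $g_{X,Y}$ is the minimum of at most $\sigma^3$ sums

$$g_{X,W}+g_{W_1,Y}+f_{W_2},$$

whose terms have sizes at most $s/2$, $s/2$, and $s$. It follows that $P(s)\le5\sigma^6P(s/2)$, and so $P(n+1)\le\sigma^{O(\log n)}$. The function (1) is the minimum of $0$ and $f_{(V,\text{closed})}$, and the lemma follows. ∎

To verify the hypothesis of Lemma 5, it suffices to decompose the visited vertices, renumbered $1,\dots,m$. Indeed, each unvisited vertex can stay with the nearest visited vertex below it until the last splits. We may assume $m\ge4$. For $q\ge2$, it also suffices to order the visited vertices so that every prefix is $q$-simple.

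### 5.2. The Quasi-Polynomial Classes

Optimal tours in the following classes have been studied in [4, 8, 20, 24]. We derive their structure in the form needed for Lemma 5.

**Theorem 5.** *For each of the classes $A\le B$, $A\le C$, $B$ min, and $C\le B$, we have $N(n)\le n^{O(\log n)}$.*

**Proof.** We find an $O(1)$-decomposable cheapest tour on $1,\dots,m$.

CASES $A\le B$ AND $A\le C$. By the theorems of Demidenko (see [4]) and Van der Veen [24], respectively, some cheapest tour is pyramidal: it ascends from $1$ to $m$ and then descends. Every prefix of the natural order is $2$-simple.

In the other two cases we may assume that the inequalities are strict. To achieve this, add a small multiple of a strict matrix: the negated distances of a regular polygon for $B$ min, and the products $ij$ for $C\le B$. A cheapest tour for the perturbed matrix is cheapest for the original one. Recall that two tour arcs $a\to b$ and $a'\to b'$ with distinct ends can be exchanged for the edges $aa'$ and $bb'$.

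CASE $B$ MIN. Place $1,\dots,m$ on a circle. Let $I_a$ be the closed clockwise circular interval from $a$ to its successor, and let $s_a$ be its length. Every gap between neighboring vertices is covered by the same number $w$ of these intervals, and $w$ is the mean of the $s_a$.

No two intervals are disjoint, since the exchange would then produce a crossing pair and lower the cost. An interval that meets $I_a$ either starts in $I_a$ or covers the gap before $a$. Hence $m\le s_a+1+w$. The counterclockwise intervals give $m\le(m-s_a)+1+(m-w)$. Thus $|s_a+w-m|\le1$. Averaging gives $|2w-m|\le1$, and so $|s_a-m/2|\le3/2$ for all $a$.

Use the order $1,h+1,2,h+2,\dots$, where $h=\lceil m/2\rceil$. A prefix consists of two almost antipodal intervals of almost equal length. A rotation by any of the at most four possible values of $s_a$ moves only $O(1)$ of its vertices out of it. So every prefix is $O(1)$-simple.

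CASE $C\le B$. Crossing edges of a cheapest tour both ascend or both descend, since otherwise the exchange would produce a nested pair.

**Claim 2.** *Every edge of the tour is crossed at most twice.*

Let $E$ be a connected component of the crossing relation with at least two edges. We may assume that all its edges ascend. Let $v_1<\dots<v_r$ be their ends. They cut the circle into $r$ closed sections.

An edge outside $E$ crosses no edge of $E$. It cannot have points $v_i$ strictly on both sides, because this would split $E$ into two parts that do not cross each other. Hence both its ends lie in one section.

Shortcut the tour to $v_1,\dots,v_r$. Apart from $E$, the shortened tour has only edges of the form $v_iv_{i+1}$ or $v_1v_r$. It therefore passes each gap $(v_i,v_{i+1})$ at most twice downwards, and so at most twice upwards. An edge crossing $e\in E$ passes the first or the last gap of $e$, and $e$ itself passes both. This proves the claim.

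We finish with a triangulation argument (sharper results of this kind are in [12]). For $a<b$, let $\chi(a,b)$ count the edges with one end in the open interval $(a,b)$ and the other outside $[a,b]$. Suppose that $\chi(a,b)\le4$ and $b-a\ge2$. We find $v\in(a,b)$ with $\chi(a,v)\le4$ and $\chi(v,b)\le4$.

If $\chi(a,b)=0$, take $v=a+1$. Otherwise choose a counted edge $e$ whose inner end $v$ is a median of the inner ends. Each edge counted by $\chi(a,v)$ is either counted by $\chi(a,b)$ or crosses $e$. There are at most two of each kind, and the same holds for $\chi(v,b)$.

Since $\chi(1,m)=0$, we can split off vertex $1$ and then repeatedly split $(a,b]$ into $(a,v]$ and $(v,b]$. At most $\chi(a,b)+4\le8$ edges leave $(a,b]$. ∎

### 5.3. The Class $B\le C$

**Theorem 6.** *For the class $B\le C$, $N(n)\le2^{O(\sqrt n\log^2n)}$.*

**Proof.** By Lemma 5, it suffices to find an $O(\sqrt m)$-decomposable cheapest tour on $1,\dots,m$. We combine subtour patching in the manner of Gilmore and Gomory [15] with Baker's layering [2].

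Take any cheapest tour. List the lower ends of its edges as $a_1\le\dots\le a_m$ and the upper ends as $b_1\le\dots\le b_m$. Its edges are $a_tb_{\pi(t)}$ for some permutation $\pi$. Call a permutation $\rho$ *admissible* if $a_t<b_{\rho(t)}$ for all $t$. The edges $a_tb_{\rho(t)}$ then form a 2-regular multigraph $G_\rho$.

If $s<t$ and $\rho(s)>\rho(t)$, then swapping these two values preserves admissibility. By $B\le C$, it does not increase the cost. Write $\pi$ as a shortest product of adjacent transpositions $(t,t+1)$. By the subword property of the Bruhat order [3, Theorem 2.2.2], the product of any subword is obtained from $\pi$ by such swaps. It is therefore admissible and costs no more than $\pi$.

For each transposition $(t,t+1)$ in the product, join the cycle of $G_{\mathrm{id}}$ containing $a_t$ to the cycle containing $a_{t+1}$. The indices $t$ and $\pi(t)$ are connected by these transpositions, and the tour is connected. Hence the resulting graph on the cycles is connected.

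Choose a spanning tree of this graph, and let $\rho$ be the product of a subword containing each of its transpositions once. Right multiplication by $(t,t+1)$ exchanges the upper ends of the edges numbered $t$ and $t+1$, so each factor merges two different cycles. Thus $G_\rho$ is a cheapest tour. Since no transposition is repeated, for each $t$ at most two indices $s$ violate the equivalence $s\le t\Leftrightarrow\rho(s)\le t$.

Let $t(x)$ count the lower ends that are at most $x$, and put $f(x)=b_{t(x)}$. For $1\le x<m$, some edge passes the gap after $x$, so $f(x)>x$. For $v\ge2$, let $g(v)$ be the least $x\ge1$ with $f(x)\ge v$. Then $g$ is nondecreasing and $g(v)<v$. Allowing for one repeated upper end, we obtain that for each $x$ all but three tour edges $uv$, $u<v$, satisfy

$$u\le x\iff g(v)\le x. \tag{4}$$

Regard $g$ as the parent function of a tree with root $1$. Let $U$ be a union of $r$ intervals. By (4), all but $6r$ tour edges satisfy $u\in U\Leftrightarrow g(v)\in U$. Taking $U=\{y\}$ shows that at most eight tour edges have $g(v)=y$. Let $Y(U)$ be the set of vertices that $U$ separates from one of their children. Then at most

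$$6r+8|Y(U)| \tag{5}$$

tour edges have exactly one end in $U$.

Because $g$ is nondecreasing, each level of the tree is an interval. Put $h=\lceil\sqrt m\rceil$. For some residue modulo $h$, the levels whose depth has this residue contain at most $h$ vertices in total. Cut the tree below each of these levels. This leaves bands of at most $h$ levels. Order the vertices band by band, and within a band in depth-first preorder, taking roots and children in increasing order.

Each level is traversed in increasing order, so a prefix $U$ is a union of at most $h+1$ intervals. A vertex of $Y(U)$ either lies in a chosen level, or lies on the tree path from the last vertex of $U$ to the top of its band. Hence $|Y(U)|\le2h$. By (5), every prefix is $O(\sqrt m)$-simple. ∎

### 5.4. The Linear Classes

**Theorem 7.** *If $n\ge5$ and $c$ is in the class $B\le A\le C$, then there are numbers $a_i$ such that $c_{0n}\ge a_0+a_n$ and $c_{ij}=a_i+a_j$ for all other pairs. For this class, $N(n)=O(n)$.*

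**Proof.** For any five indices $i<j<k<l<m$, expanding the terms gives

$$(C-A)_{ijkl}+(C-A)_{jklm}+(A-B)_{ijkm}+(A-B)_{iklm}=0.$$

The four terms are nonnegative, so all vanish. Consequently every quadruple in $\{0,\dots,n-1\}$ has $A=C$. If it is *wide*, meaning $j-i\ge2$ or $l-k\ge2$, it also has $A=B$. Moreover,

$$(C-B)_{ijkl}=\sum_{i<s\le j}\ \sum_{k<t\le l}(C-B)_{s-1,\,s,\,t-1,\,t},$$

with nonnegative terms. Since $\{0,\dots,n-1\}$ has at least five elements, each of its quadruples that is not wide occurs in this sum for one that is. Hence $A=B=C$ throughout $\{0,\dots,n-1\}$, and by symmetry throughout $\{1,\dots,n\}$.

Within either set, $a_i=(c_{ij}+c_{ik}-c_{jk})/2$ is independent of $j$ and $k$, and the two definitions agree on the overlap. Thus $c_{ij}=a_i+a_j$ except possibly for the pair $0n$. The inequality for $c_{0n}$ is $B\le C$ for the quadruple $0,1,2,n$.

Put $\ell_i(\mu)=2a_i-\mu p_i$. A tour with at least three customers can avoid the edge $0n$. The best such tour therefore takes the three lowest lines $\ell_i$ and all other negative ones. Group the smaller tours by their size and by whether they visit $n$. In each group, the best tour uses the zero, one, or two lowest of $\ell_1,\dots,\ell_{n-1}$. For fixed $k$, the set of the $k$ lowest among $n$ lines changes $O(n)$ times (Alon and Győri [1], in dual form). Each line changes sign at most once, so (1) has $O(n)$ pieces. ∎

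**Proof of Theorem 1.** The first three classes in (a) consist of Kalmanson matrices, for which $N(n)=O(n)$ by [7, Section 5]. Theorem 7 covers the fourth. The instance with all costs equal and $p_i=4^i$ belongs to every class and has $n+1$ extreme points.

Each class in (b) contains one of the classes of Theorem 2 and is contained in one of the classes of Theorem 5. Part (c) follows from Theorems 4 and 6. The classes in (d) contain $A$ max, so Theorem 3 applies to them. Finally, each of the $2^n$ customer sets gives at most one efficient point. ∎

## 6. CONCLUSIONS

We have bounded the number of extreme supported points of the symmetric metric TSP with profits in all 18 four-point classes. The bounds are collected in Table 1.

TABLE 1. Worst-case number of extreme supported efficient points.

| Classes | Lower bound | Upper bound |
|---|---|---|
| $B$ max (Kalmanson); $A\le C\le B$; $C\le A\le B$ | $n+1$ | $O(n)$ [7] |
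| $B\le A\le C$ | $n+1$ | $O(n)$ |
| The ten classes of Theorem 1(b) | $n^{\Omega(\log n)}$ | $n^{O(\log n)}$ |
| $B\le C$ | $2^{\Omega(\sqrt n)}$ | $2^{O(\sqrt n\log^2n)}$ |
| $A$ max; $B\le A$; $C\le A$ | $2^{\Omega(n/\log n)}$ | $2^n$ |

In the ten classes of Theorem 1(b), the dynamic program of Lemma 5 has polynomially many states, so any single exchange rate can be handled in polynomial time. There, the length of the output is the only obstacle to extending the algorithm of [7]. Two gaps remain open: the factor $\log^2n$ in the exponent for $B\le C$, and the factor $\log n$ in the exponent in the last row.
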